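# The Price of Choosing When to Predict in Conformal Inductive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a node-exchangeable growing graph, recalibrated conformal prediction (CP) covers a node's label at any time fixed in advance. We determine, up to constant factors, how far this guarantee extends to times chosen from the data. If receptive fields have size at most $K$, the worst-case miscoverage of recalibrated CP at level $\beta$ has order $\min\{1,\beta(K+H_K\log(1/\beta))\}$, where $H_K$ is the $K$-th harmonic number. We then consider all methods that cover at all times simultaneously with probability $1-\alpha$. For large calibration and label sets, they can match the expected set size of recalibrated CP up to a level of order $\alpha/\Psi$ and no further, where
$$\Psi=\min\Big\{\sqrt{K\log(1/\alpha)}+H_K\log(1/\alpha),\ \log|\mathcal Y|\Big\}$$
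and $\mathcal Y$ is the label set. The lower bound holds even if the distribution is known and each node picks its prediction time from its own features on arrival. A lazy recalibration rule attains it.

## 1 Introduction

In inductive node classification, the output of a graph neural network (GNN) for a node keeps changing as its neighbors arrive. The user therefore has to decide when to act. Natural rules depend on the data: wait for five neighbors, set deadlines by the type of node, or stop once the prediction looks unambiguous.

Conformal prediction (CP) turns a model's output into a set that contains the true label with a prescribed probability. Zargarbashi & Bojchevski (2024) showed that on a node-exchangeable sequence it suffices to recompute the calibration scores on the current graph. Their method, NodeEx CP, is valid at any predetermined time after a node's arrival. They also point out that an adversary who compares a node's sets over time can break the guarantee. This leaves two questions. How much coverage can be lost, and can another method avoid the loss without larger sets?

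A union bound over timesteps is of little use, since the threshold can move whenever any calibration node gains a neighbor. A union bound over the $K+1$ values of the test node's own score is tempting but, as we show, false. Recent work on time-uniform CP (Scharfstein & Kuchibhotla, 2026; Hultberg et al., 2026) concerns a growing calibration sample. Here the calibration nodes stay the same, while the evidence about each of them grows (see Appendix C).

We answer both questions for local scores, with bounds that do not depend on the size of the graph. We show that (i) choosing the time inflates the miscoverage of NodeEx CP by a worst-case factor of order $K+H_K\log(1/\beta)$, which is unbounded even on a perfect matching, (ii) every method with comparable set sizes pays a factor of order at least $\Psi$, and (iii) a new method, LazyEx CP, pays only $O(\Psi)$. Recalibrating at every step thus has a price linear in $K$, while the optimal price grows at most like $\sqrt K$.

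## 2 Background: Conformal Prediction on Node-Exchangeable Graphs

Take a possibly random undirected graph on $T$ nodes. Node $u$ has features $x_u$ and a label $y_u$ in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. The nodes arrive in a uniformly random order, independent of the graph, and $\mathcal G_t$ is the attributed subgraph induced by the first $t$ of them. Up to the names of the nodes, every finite node-exchangeable sequence has this form.

The first $n$ nodes form the labeled calibration set $\mathcal V_{\rm cal}$. The test node $v$ is the one that arrives at a fixed time $t_0>n$. We write $N=n+1$ and $Z=\mathcal V_{\rm cal}\cup\{v\}$.

**Conformity scores.** A trained permutation-equivariant model gives scores $s_t(u,y)=s(u,y\mid\mathcal G_t)$, with larger values for more plausible labels. We call $s_t(u,y_u)$ the *true score* of $u$, and assume that different nodes have different true scores. Any tie-breaking noise is drawn once per node and counted among its features. An *instance* is a sequence together with a score.

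**NodeEx CP.** Throughout, a level is a number $\beta=\ell/N$ with $\ell\in\{1,\dots,n\}$. At time $t\ge t_0$, NodeEx CP returns
$$\mathcal C^\beta_t=\big\{y:\ s_t(v,y)\ge \text{the $\ell$-th smallest true score in $\mathcal V_{\rm cal}$ at time $t$}\big\}.$$

**Proposition 1** (Zargarbashi & Bojchevski, 2024). *For every fixed $t\ge t_0$, $\Pr[y_v\in\mathcal C_t^\beta]\ge1-\beta$.*

**Notation.** Logarithms are natural, and $H_K=\sum_{j\le K}1/j$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on their subscripts.

## 3 Local GNNs under Data-Dependent Prediction Times

Without a restriction on the score, nothing survives a data-dependent choice of time. A score that reads the number of nodes can rank the nodes afresh at each step. Message passing excludes this.

**Definition 1.** An instance is *$K$-local*, for an integer $K\ge1$, if there is a radius $r$ such that $s(u,\cdot\mid\mathcal G)$ depends only on the radius-$r$ ball around $u$ in $\mathcal G$, and every such ball in $\mathcal G_T$ has at most $K$ nodes besides its center.

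An $r$-layer GNN has radius $r$, or $r+1$ if it normalizes by the degrees of neighbors.

**Validity.** A *method* is any randomized rule that outputs, at each $t\ge t_0$, a set $\hat{\mathcal C}_t$ computed from $\mathcal G_1,\dots,\mathcal G_t$ and the calibration labels. Our upper bounds control
$$\mathrm{err}(\hat{\mathcal C})=\Pr[\,y_v\notin\hat{\mathcal C}_t\text{ for some }t\ge t_0\,].$$
They therefore apply to every way of choosing the time, including in hindsight. Our lower bounds use only two weak kinds of rule. A *deadline* is a time $t(x_v)$ determined by the node's own features. A *degree rule* waits until the degree of $v$ equals a number determined by $x_v$, and stops at $T$ if that never happens.

**Efficiency.** The full label set is always valid, so we need a benchmark for size.

**Definition 2.** A method is *$R$-efficient at level $\beta$* on an instance if $\mathbb E|\hat{\mathcal C}_t|\le R\,\mathbb E|\mathcal C^\beta_t|$ for all $t\ge t_0$.

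Larger $\beta$ makes the benchmark harder to match. If the choice of time were free of cost, we could match $\beta=\alpha$ with $\mathrm{err}\le\alpha$. The smallest achievable ratio $\alpha/\beta$ is the price of choosing the time.

## 4 Limits of Coverage at a Chosen Time

### 4.1 Recalibration at Every Timestep

**Theorem 1.** *On every $K$-local instance,*
$$\mathrm{err}(\mathcal C^\beta)\le\beta\big(1+4K+2H_K\log(e/\beta)\big).$$
*Conversely, for every $K$, $n$, $\beta$ and $\mathcal Y$, there are a $K$-local instance and a deadline or degree rule $\sigma$ with*
$$\Pr[y_v\notin\mathcal C^\beta_\sigma]\ge c\,\min\big\{1,\ \beta\big(K+H_K\log(1/\beta)\big)\big\}.$$

All proofs are in Appendix B. To see where the logarithm comes from, take a perfect matching in which a node's score jumps to the top when its partner arrives. While a fraction $x>\beta$ of the nodes is still waiting, these nodes absorb all the miscoverage, at rate $\beta/x$. Averaging over the moment at which the partner arrives gives $\int_0^1\min\{1,\beta/x\}\,dx=\beta\log(e/\beta)$, although each score takes only two values.

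The rules in Theorem 1 never inspect a prediction set. Hiding the sets from whoever chooses the time is therefore not enough to preserve coverage.

### 4.2 Arbitrary Methods

For a target error $\alpha$, put $L=\log(1/\alpha)$ and
$$\Psi=\min\big\{\sqrt{KL}+H_KL,\ \log|\mathcal Y|\big\}.$$

**Theorem 2.** *Let $R\ge1$, $K\ge1$, $\alpha\le1/50$ and $|\mathcal Y|\ge C_R$. Suppose that $\beta\ge C_R\,\alpha/\Psi$ and $\ell\ge C_R\Psi$. Then there is a $K$-local instance on which every method that is $R$-efficient at level $\beta$ has a deadline with*
$$\Pr\big[y_v\notin\hat{\mathcal C}_{t(x_v)}\big]\ge\tfrac32\alpha .$$
*The method may know the distribution. Up to tie-breaking, the score of the instance is the true posterior probability of the label.*

The instance has about $\Psi$ types of node. A node's label is secret-shared among its neighbors, so it stays hidden until enough of them have arrived. The types are resolved one after another, and earlier types have many more candidate labels. When type $i$ is nearly resolved, NodeEx CP gives up on the rare labels of its remaining nodes, and the expected set size falls sharply. An efficient method must do the same. Each time this costs an error of order $\alpha/\Psi$. These errors affect different types, so they add up.

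## 5 Lazy Recalibration

LazyEx CP stores prediction sets for a pool of nodes that includes $v$. It leaves them unchanged while their total size is within a budget set by the current conformal sets. When the budget is exceeded, it empties one set, chosen with probability proportional to its size. It recalibrates only after a fixed number of such drops. The method takes $\beta$ and a tolerance $\varepsilon$ as inputs, and does not need the horizon $T$. Appendix A gives the details.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\beta\le1/2$. LazyEx CP is $(1+\varepsilon)$-efficient at level $\beta$ on every instance. If the instance is $K$-local, $\alpha\le1/50$, $\beta\le c_\varepsilon\,\alpha/\Psi$ and $\ell\ge C_\varepsilon K(K+\log N)$, then its error satisfies $\mathrm{err}\le\alpha$.*

The square root arises because the distribution of a node's neighborhood moves more slowly than the neighborhood itself. Time can be cut into $O(\sqrt{KL}+H_KL)$ windows such that, within a window, no neighborhood becomes much less likely. The exceptions belong to a few *laggards*, whose neighbors arrive unusually late. The method cannot recognize laggards, since it does not know who is still to come. But if the budget is exceeded within a window, laggards and a few other nodes carry a fixed share of the total size, so size-biased dropping finds them.

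**The optimal price.** Fix $R>1$, $\alpha\le1/50$ and $|\mathcal Y|\ge C_R$, and let $n$ be large. By Theorems 2 and 3, the largest level at which some method is $R$-efficient and has $\mathrm{err}\le\alpha$ on all $K$-local instances is
$$\beta^\star=\Theta_R(\alpha/\Psi).$$
For comparison, Theorem 1 shows that for small $\alpha$, NodeEx CP itself has this guarantee only up to level $\Theta\big(\alpha/(K+H_KL)\big)$.

**Limitations.** The results are worst-case, the constants are not optimized, and we report no experiments. The hard instances use one round of message passing with a purpose-built update function, so they do not predict the behavior of a particular trained network. The $\sqrt K$ lower bound needs exponentially many labels, which Theorem 3 shows to be unavoidable. Theorem 1 holds for every $n$, but the other two need the stated lower bounds on $\ell$. Finally, LazyEx CP can output the empty set, which is counted in $\mathrm{err}$. Returning $\mathcal C_t^\beta$ in that case keeps validity and is $(2+\varepsilon)$-efficient.

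## 6 Conclusion

Under node-exchangeability, any prediction time fixed in advance is free, but a time chosen from the data is not. For local GNNs we found the worst-case cost up to constants, both for NodeEx CP and for the best possible method. The two differ: the former grows linearly with the receptive field, and the latter at most with its square root. Recalibrating only when the stored sets have become too large attains the optimum.

## A Algorithm for LazyEx CP

Put $\eta=\varepsilon/5$ and $m=\lceil3\ell/\eta\rceil$. Choose a uniformly random *reference set* $\mathcal V_{\rm ref}\subseteq\mathcal V_{\rm cal}$ of size $\lceil N/2\rceil$. The *pool* is $W=Z\setminus\mathcal V_{\rm ref}$, so $|W|\ge N/3$. Choose a uniformly random *monitored set* $\mathcal V_{\rm mon}\subseteq W\setminus\{v\}$ of size $\lfloor\eta|W|\rfloor$.

Let $q_t$ be the $\ell$-th smallest true score in $\mathcal V_{\rm ref}$ at time $t$. Define sizes and a budget by
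$$n_t(u,\theta)=|\{y:s_t(u,y)\ge\theta\}|,\qquad b_t=\sum_{u\in W}n_t(u,q_t).$$
Each pool node has a stored set $D(u)$ and is initially *active*. To *drop* a node is to make it inactive and set $D(u)=\varnothing$ permanently.

> **Algorithm 1: LazyEx CP**
>
> **Refresh at time $t$.** If fewer than $m$ monitored nodes are active, drop all nodes. Otherwise, drop the $m$ active monitored nodes with the lowest true scores, and let $\theta$ be the largest of these $m$ scores. Set $D(u)=\{y:s_t(u,y)\ge\theta\}$ for every node that is still active.
>
> **Main loop.** Refresh at time $t_0$. For $t=t_0,t_0+1,\dots$:
> 1. While $\sum_{u\in W}|D(u)|>(1+3\eta)b_t$, drop a random node, chosen with probability proportional to $|D(u)|$. After every $m$-th such *random drop*, counted over the whole run, refresh immediately.
> 2. Output $\hat{\mathcal C}_t=D(v)$.

## B Proofs

### B.1 Upper Bound for NodeEx CP

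**Clocks.** Condition on the final graph, the set $Z$ and the node set of $\mathcal G_{t_0}$. Then $v$ is uniform in $Z$ and independent of the order of the later nodes. Generate this order by independent clocks $U_w$, uniform on $[0,1]$.

For $u\in Z$, let $F_u$ be the set of later nodes in its radius-$r$ ball in $\mathcal G_T$. The scores of $u$ at clock time $p$ are determined by its *state* $A_u(p)=\{w\in F_u:U_w\le p\}$. We have $|F_u|\le K$. Since distance is symmetric, each $w$ also lies in at most $K$ of the sets $F_u$.

*Proof of the upper bound in Theorem 1.* Let $\mathcal B_p$ consist of the $\ell$ nodes of $Z$ with the lowest true scores at clock time $p$. The test node is miscovered exactly when $v\in\mathcal B_p$. Hence $\mathrm{err}=\mathbb E|\bigcup_p\mathcal B_p|/N$, and it suffices to count entries into $\mathcal B$.

When $w$ arrives, call $u$ *affected* if $w\in F_u$. Unaffected nodes keep their relative order, so if one of them enters $\mathcal B$, none of them leaves. Thus either all entering nodes or all leaving nodes are affected, and the two groups have equal size. The number of entries is therefore at most the number of affected nodes in $\mathcal B$ just after the arrival, plus the number just before it.

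The set $\mathcal B_p$ depends only on which clocks are at most $p$. So $\Pr[u\in\mathcal B_p\mid U_w=p]=\Pr[u\in\mathcal B_p,\,U_w\le p]/p$. Summed over $w$, the "after" terms have expectation
$$\int_0^1\mathbb E\Big[\sum_{u\in\mathcal B_p}|A_u(p)|\Big]\frac{dp}p\le N\sum_{j=1}^K\int_0^1\min\Big\{\beta,\binom Kjp^j\Big\}\frac{dp}p=\ell\sum_{j=1}^K\frac1j\log\frac{e\binom Kj}\beta .$$
For the inequality, we wrote $|A_u|=\sum_j\mathbf 1[|A_u|\ge j]$ and used $|\mathcal B_p|=\ell$ and $\Pr[|A_u(p)|\ge j]\le\binom Kjp^j$.

Since $\sum_j\frac1j\log\binom Kj\le\sum_j\log(eK/j)\le2K$, the right side is at most $\ell(2K+H_K\log(e/\beta))$. The "before" terms obey the same bound, with $F_u\setminus A_u(p)$ and $1-p$ in place of $A_u(p)$ and $p$. Add the $\ell$ initial members of $\mathcal B$ and divide by $N$. ∎

### B.2 Lower Bounds

**The graph.** All hard instances are disjoint unions of cliques on $K+1$ nodes, with $t_0=N$. A node's features include its position in its clique. Let $\mathcal N$ be the event that the nodes of $Z$ lie in different cliques. By taking $T$ large we make $\zeta=1-\Pr[\mathcal N]$ as small as we wish, and always at most $1/4$.

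Here we order the later nodes by independent $\mathrm{Exp}(1)$ clocks. The number of nodes present at a clock time $\tau$ is independent of the graph and of the arrival order. This has two consequences. First, an efficiency inequality that holds at every timestep also holds at clock time $\tau$. Second, a miscoverage probability attained at clock time $\tau$ is attained or exceeded at some deterministic timestep.

**Gates.** A *gate* $(d,k)$, with $1\le k\le d\le K$, designates a node's first $d$ neighbors by position. It is *closed* until $k$ of them have arrived. Write $g(\tau)$ for the probability that fewer than $k$ of $d$ independent $\mathrm{Exp}(1)$ clocks have rung by time $\tau$.

A *$\lambda$-staircase* of length $Q$ is a list of gates with functions $g_1,\dots,g_Q$, and of times $\tau_1,\dots,\tau_Q$, such that $\gamma_i:=g_i(\tau_i)\ge e^{-\lambda}$ and
$$g_j(\tau_i)\le\gamma_je^{-(i-j)}\quad(j\le i),\qquad g_j(\tau_i)\le\gamma_je^{10(j-i)}\quad(j>i).\tag{1}$$
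Initial segments of staircases are staircases.

**Lemma 1.** *For $\lambda>0$ there is a $\lambda$-staircase of length at least $\lambda H_K$. For $\lambda\ge2$ there is one of length at least $c(\sqrt{K\lambda}+\lambda H_K)$.*

*Proof.* **Part 1.** Let $d(\tau)=\min\{K,\lfloor\lambda/\tau\rfloor\}$, with $d(0)=K$. Start at $\tau_1=0$. As long as $\tau_i\le\lambda$, use the gate $(d_i,1)$ with $d_i=d(\tau_i)$, and put $\tau_{i+1}=\tau_i+1/d_i$.

Then $g_i(\tau)=e^{-d_i\tau}$ and $\gamma_i\ge e^{-\lambda}$. The $d_i$ are non-increasing, so $d_j(\tau_i-\tau_j)\ge i-j$ for all $i,j$. This gives (1). The integral of $d(\cdot)$ over each step is at most $1$, and the steps cover $[0,\lambda]$. Their number is therefore at least $\int_0^\lambda d(\tau)\,\mathrm d\tau=\lambda H_K$. If $K\le100\lambda$, this also proves the second claim.

**Part 2.** Let $K>100\lambda$ and $\lambda\ge2$. Put $h=\sqrt{K\lambda}/10$, so that $2\le h\le K/100$. Take all times $\tau_i=\log4+(i-1)/h$ up to $\log8$. There are at least $h\log2$ of them.

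The number $X$ of missing neighbors at time $\tau_i$ is $\mathrm{Bin}(K,x)$, where $x=e^{-\tau_i}\in[1/8,1/4]$. Gate $i$ designates all $K$ neighbors and is closed while at least $a_i=\lceil Kx+h\rceil$ are missing.

Slud's (1977) inequality states that $\Pr[X\ge a]\ge\bar\Phi\big((a-Kx)/\sqrt{Kx(1-x)}\big)$ for $x\le1/4$ and integers $Kx\le a\le K$, where $\bar\Phi$ is the standard normal tail. For $a=a_i$ the argument is at most $1.5h/(\sqrt{7K}/8)\le\sqrt\lambda/2$. Since $\bar\Phi(z)\ge e^{-z^2}/4$, we obtain $\gamma_i\ge e^{-\lambda/4}/4\ge e^{-\lambda}$.

Differentiating the binomial probabilities gives
$$-\frac{g_i'(\tau_i)}{g_i(\tau_i)}=\frac{\mathbb E[X-Kx\mid X\ge a_i]}{1-x}.$$
This is at least $h$. By Jensen's inequality and Hoeffding's lemma, the numerator is at most $\inf_{z>0}(zK/8+\lambda/z)=\sqrt{K\lambda/2}$. So the ratio is at most $10h$.

The opening time of a gate is a sum of independent exponential variables, so its survival function is log-concave. The tangent to $\log g_j$ at $\tau_j$ thus lies above $\log g_j$, and its slope is in $[-10h,-h]$. Since $\tau_i-\tau_j=(i-j)/h$, this gives (1). The longer of the two staircases proves the claim. ∎

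*Proof of the lower bound in Theorem 1.* Give each node an independent feature $\xi_u$, uniform on $[0,1)$. The scores in this proof do not depend on $y$.

**Part 1.** Let the score of $u$ be the fractional part of $\xi_u+\deg(u)/(K+1)$. Stop when $v$ has the degree in $\{0,\dots,K\}$ that minimizes this expression. On $\mathcal N$ this degree is reached, and the score of $v$ is then uniform on $[0,1/(K+1))$.

Given $\xi_v$ and the arrival order, the calibration scores at that time are independent and uniform. So the threshold is $\mathrm{Beta}(\ell,N-\ell)$, with mean $\beta$ and second moment at most $2\beta^2$. By the Paley–Zygmund inequality, it exceeds $\beta/2$ with probability at least $1/8$. The miscoverage is therefore at least $c\min\{1,K\beta\}$.

**Part 2.** Put $\lambda=\frac12\log(1/\beta)$ and take a $\lambda$-staircase of length $Q=\min\{\lceil\lambda H_K\rceil,\lfloor e^\lambda\rfloor\}$. Independently give each node a uniform type $i\in\{1,\dots,Q\}$ and the corresponding gate, and flag it with probability $Q\beta/(4\gamma_i)\le1/4$. Types and flags are features. A flagged node of type $i$ with a closed gate has score $i+\xi_u$. Every other node has score $Q+1+\xi_u$.

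Condition on $\mathcal N$, so that the scores of the nodes of $Z$ at a given clock time are independent. By (1), at time $\tau_i$ a calibration score is below $i+1$ with probability at most $\frac\beta4\sum_{j\le i}e^{-(i-j)}\le\beta/2$. By Markov's inequality, the threshold is at least $i+1$ with probability at least $1/2$. Independently, $v$ has type $i$ and a score below $i+1$ with probability $\beta/4$.

Hence there is a timestep $t(i)$ at which $v$ has type $i$ and is miscovered with probability at least $(1-\zeta)\beta/8$. The deadline $i\mapsto t(i)$ has miscoverage at least $Q\beta/16$.

Finally, $\lambda H_K\le\lambda^2+H_K^2\le C(e^\lambda+K)$, so $K+Q\ge c(K+\lambda H_K)$. The better of the two instances proves the bound. ∎

*Proof of Theorem 2.* **Parameters.** Put $B=20e^{10}R$ and assume $|\mathcal Y|\ge9B^2$. Let
$$\lambda=\min\big\{\log(1/(6\alpha)),\ \tfrac12\log|\mathcal Y|\big\}.$$
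Then $2\le\lambda\le\Psi$. Since $\log(1/(6\alpha))\ge L/2$, Lemma 1 gives a $\lambda$-staircase of length at least $c\Psi$. Shorten it, if necessary, to length $\max\{1,\lfloor\Psi/(2\log 3B)\rfloor\}$. Its length $Q$ then satisfies $c_R\Psi\le Q\le\Psi$ and $(3B)^Q\le|\mathcal Y|^{1/2}$. Define
$$\pi_i=\frac{3\alpha}{\gamma_i}\le\frac12,\qquad M_i=\Big\lceil\frac{QB^{Q+1-i}}{\gamma_i}\Big\rceil,\qquad S_i=\frac{\gamma_iM_i}Q\in\big[B^{Q+1-i},\,2B^{Q+1-i}\big].$$
The number $M=1+\max_iM_i$ is at most $(3B)^Qe^\lambda$. So $M\le|\mathcal Y|$, and $\log M=O_R(\Psi)$. For large enough $C_R$ and $T$, we therefore have
$$\beta\ge12\alpha/Q,\qquad M(\zeta+e^{-\ell/6})\le1.\tag{2}$$

**The instance.** Each node independently gets a uniform type $i$ and noise $\xi_u$, uniform on $[0,1)$, both of which are features. Its label is $0$ with probability $1-\pi_i$, and otherwise uniform on $\{1,\dots,M_i\}$.

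Let $(d,k)$ be gate $i$. Split the label into $d$ shares by Shamir's (1979) scheme, with fresh randomness for each node. Any $k$ shares determine the label, and any $k-1$ are independent of it. Store one share in the features of each designated neighbor, indexed by the position of its owner.

The posterior of a node's label given $\mathcal G_t$ is then the prior of its type while its gate is closed, and a point mass afterwards. The score is this posterior times $1+\xi_u$. It depends only on the radius-1 ball.

At a closed node of type $i$, each of the labels $1,\dots,M_i$ has posterior $\pi_i/M_i=3\alpha/(QS_i)$. This value is below $1/4$ and grows by a factor of at least $B/2$ from one type to the next. All other positive posteriors are at least $1/2$. The noise therefore does not change the order of these groups.

**The benchmark is small.** Fix $i$ and consider clock time $\tau_i$. Call a calibration node *low* if it has type at most $i$, a closed gate and a nonzero label. Given $\mathcal N$, these events are independent. By (1) and (2), each has probability
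$$\sum_{j\le i}\pi_jg_j(\tau_i)/Q\le6\alpha/Q\le\beta/2.$$
By the Chernoff bound, $\ell$ or more nodes are low with probability at most $e^{-\ell/6}$.

If fewer are low, the threshold excludes all nonzero labels at closed nodes of type at most $i$. The set of $v$ then has at most one element, unless $v$ is closed and of some type $j>i$. In every case it has at most $M$ elements, because the threshold is positive. Using (1), (2) and $S_i\ge B$,
$$\mathbb E|\mathcal C^\beta|\le2+\sum_{j>i}\frac{g_j(\tau_i)M_j}Q\le2+2S_i\sum_{k\ge1}\Big(\frac{e^{10}}B\Big)^k\le\frac{S_i}{4R}.$$
Hence an $R$-efficient method has $\mathbb E|\hat{\mathcal C}|\le S_i/4$ at clock time $\tau_i$.

**Small sets must err.** Let $O$ be the event that $\mathcal N$ holds and that $v$ has type $i$ and is closed at $\tau_i$. Then $\Pr[O]=(1-\zeta)\gamma_i/Q$. Given $O$, the label $y_v$ follows its prior and is independent of everything the method has seen. Therefore
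$$\Pr[O,\ y_v\notin\hat{\mathcal C}]\ge\pi_i\Big(\Pr[O]-\frac{\mathbb E|\hat{\mathcal C}|}{M_i}\Big)\ge\frac{3\alpha}Q\Big(1-\zeta-\frac14\Big)\ge\frac{3\alpha}{2Q}.$$
So at some timestep $t(i)$, the node $v$ has type $i$ and is miscovered with probability at least $3\alpha/(2Q)$. Summing over $i$ proves the claim for the deadline $i\mapsto t(i)$. ∎

### B.3 Guarantees for LazyEx CP

We return to the uniform clocks and states of B.1. Given a partition of $[0,1]$ into intervals, called *windows*, say that a state $A\subseteq F_u$ is *$\rho$-typical at $p$* if
$$\Pr[A_u(p)=A]\le(1+\rho)\Pr[A_u(z)=A]\quad\text{for all $z\ge p$ in the window of $p$.}$$
A node $u$ is a *laggard* if there is a $p$ at which $A_u(p)$ is not $\rho$-typical.

**Lemma 2.** *For $\rho,\delta\in(0,1)$ and $\lambda=\log(3/\delta)$, there is a partition into $J\le C(\sqrt{K\lambda}+H_K\lambda)/\rho$ windows, depending only on $K,\rho,\delta$, for which each node is a laggard with probability at most $\delta$.*

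*Proof.* Write $K'=|F_u|$, $k=k(p)=|A_u(p)|$ and $\kappa=\log(1+\rho)\ge\rho/2$. For $p\le z$ in one window, we need
$$f:=k\log\frac pz+(K'-k)\log\frac{1-p}{1-z}=\int_p^z\frac{K'x-k}{x(1-x)}\,dx\le\kappa .$$
Let $I=\lceil\log_2K\rceil+1$, so that $2^{-I-1}\le1/(4K)$. We treat three ranges.

**The start.** On $[0,2^{-I-1}]$ the integrand is at most $2K$, so $\lceil1/\kappa\rceil$ equal windows suffice.

**The middle.** For $1\le i\le I$, consider the two blocks on which $2^{-i-1}<\min\{p,1-p\}\le2^{-i}$. Put $X(p)=K'p-k(p)$. Then $X(p)/(1-p)$ is a martingale in $p$, and $X(p)/p$ is a martingale in reverse time. Apply Doob's inequality and Bernstein's exponential moment bound to the first up to time $2^{-i}$, and to the second down to time $1-2^{-i}$. Except with probability $2e^{-\lambda-i}$, on both blocks
$$X(p)\le\Delta_i:=2\sqrt{2K2^{-i}(\lambda+i)}+2(\lambda+i).$$
Cut each block into $J_i=\lceil3\Delta_i/\kappa\rceil$ windows of length $w=2^{-i-1}/J_i$. Then $Kw\le\Delta_i/2$, and $x(1-x)\ge2^{-i-2}$ on the block. Hence
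$$f\le(\Delta_i+Kw)\,w\,2^{i+2}\le3\Delta_i/J_i\le\kappa.$$
Since $I\le CH_K$ and $I^2\le C\sqrt K$, we have $\sum_i\Delta_i\le C(\sqrt{K\lambda}+H_K\lambda)$.

**The end.** Use the coordinate $\tau$ defined by $1-p=e^{-\tau}/K$. The remaining range lies in $\tau>1$. The probability that at least $j$ nodes of $F_u$ are missing at $\tau=\lambda/j$ is at most $\binom KjK^{-j}e^{-\lambda}\le e^{-\lambda}/j!$. Suppose this happens for no $j\ge1$. Note that $f$ is at most the number of missing nodes times the increment of $\tau$.

- For $\tau\ge\lambda$, no node is missing, and one window suffices.
- On $[\lambda/(j+1),\lambda/j)$ with $1\le j<K$, at most $j$ nodes are missing, and $\lceil\lambda/((j+1)\kappa)\rceil$ windows suffice. Only the intervals with $j<\lambda$ meet the range.
- On $[0,\lambda/K)$, $\lceil\lambda/\kappa\rceil$ windows suffice.

This adds at most $CH_K\lambda/\kappa$ windows. The total failure probability is at most $e^{-\lambda}\big(2/(e-1)+e-1\big)\le\delta$. ∎

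From now on take $\rho=\eta/4$ and $\delta=\eta^2\alpha/18$, so that $J\le C_\varepsilon(\sqrt{KL}+H_KL)$. Let $\Lambda$ be the set of laggards in $W$. Then $\mathbb E|\Lambda|\le\delta|W|$.

A *property* of a pool node in a given state is a statement of the form "its true score is at most $\theta$" or "at least $x$ of its labels have score at least $\theta$". Here $x\ge1$, and $\theta$ is the true score of some pool node in some state.

**Lemma 3.** *Under the hypotheses of the second part of Theorem 3, the following hold together with probability at least $1-\alpha/3$.*

*(a) At every time $t$, at most $4\ell$ nodes of $Z$ have true score at most $q_t$.*

*(b) The timesteps can be assigned monotonically to the $J$ windows so that, for all $t'\le t$ in one window and every property $\varphi$,*
$$\#\{u\in W\setminus\Lambda:\varphi\text{ holds at }t'\}\le(1+\eta)\,\#\{u\in W:\varphi\text{ holds at }t\}+\ell .$$

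*Proof.* For small enough $c_\varepsilon$ we have $1/N\le\beta\le\alpha$.

(a) Given the clocks, the true scores order $Z$ in at most $NK+1$ different ways over time. The set $\mathcal V_{\rm ref}$ is an independent uniform subset containing at least half of $Z$. By Hoeffding's inequality for sampling without replacement, it contains fewer than $\ell$ of a given $4\ell$ nodes with probability at most $e^{-\ell/2}$. So (a) fails with probability at most $(NK+1)e^{-\ell/2}\le\alpha/9$.

(b) Condition on $W$. Take the grid $\{0,1/g,\dots,1\}$ with $g=\lceil9(NK)^2/\alpha\rceil$. Except with probability $\alpha/9$, the clocks in $\bigcup_uF_u$ are pairwise more than $1/g$ apart. Then every configuration of states that occurs also occurs at a grid point. Assign to each timestep the first grid point with its configuration, and the window of that point.

For a grid point $p$, let $Y(p)$ count the pool nodes that have property $\varphi$. Let $Y^\circ(p)$ count those whose state is also typical at $p$. For $p\le z$ in one window, typicality gives $\mathbb EY^\circ(p)\le(1+\rho)\mathbb EY(z)$.

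We use the theorem of Gavinsky et al. (2015). It concerns indicators that are functions of independent variables, where each variable influences at most $K$ indicators. It states that their sum satisfies both relative-entropy Chernoff bounds with the exponent divided by $K$. In particular, a sum with mean $\mu$ deviates from $\mu$ by at least $a$ with probability at most $2\exp(-a^2/(2K(\mu+a)))$. This applies to $Y$ and $Y^\circ$. For $a=\rho\mu+\ell/4$, the bound is at most $2e^{-\rho\ell/(16K)}$.

There are at most $N2^K$ pairs of a node and a state, and hence at most $3(N2^K)^2$ distinct properties. The number of counts to control is therefore $e^{O(K+\log N)}$. By the assumption on $\ell$, all are within the stated deviation except with probability $\alpha/9$. In that case,
$$Y^\circ(p)\le\frac{(1+\rho)^2}{1-\rho}\Big(Y(z)+\frac\ell4\Big)+\frac\ell4\le(1+\eta)Y(z)+\ell .$$
Nodes outside $\Lambda$ are always typical, so (b) follows. ∎

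*Proof of Theorem 3.* **Efficiency.** The algorithm treats the nodes of $W\setminus\mathcal V_{\rm mon}$ alike, and $v$ is uniform among them. Also, $q_t$ is at least the NodeEx threshold, because $\mathcal V_{\rm ref}\subseteq\mathcal V_{\rm cal}$. The exit condition of the loop thus gives
$$\mathbb E|\hat{\mathcal C}_t|\le\frac{(1+3\eta)\,\mathbb Eb_t}{(1-\eta)|W|}=\frac{1+3\eta}{1-\eta}\,\mathbb E\,n_t(v,q_t)\le(1+\varepsilon)\,\mathbb E|\mathcal C_t^\beta| .$$

**A symmetric run.** For the analysis, run the algorithm with the same coins but with monitored set $\mathcal V_{\rm mon}\cup\{v\}$. This run coincides with the real one until it drops $v$. Indeed, if $v$ survives one of its refreshes, then both runs drop the same $m$ nodes and use the same $\theta$, and the true score of $v$ exceeds $\theta$. So the real run can miscover only if the symmetric run drops $v$.

We now study the symmetric run. An *epoch* is a refresh together with the random drops that follow it before the next refresh. It is *complete* if it has $m$ random drops. Let $X$ be the number of complete epochs. There are $X+1$ epochs, and each drops at most $2m$ monitored nodes. The node $v$ is uniform among at least $\eta|W|$ monitored nodes. With $\mathcal E$ the event in Lemma 3, it follows that
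$$\mathrm{err}\le\frac\alpha3+\frac{2m\,\mathbb E[(X+1)\mathbf 1_{\mathcal E}]}{\eta|W|}.\tag{3}$$
Fix the split and the clocks in $\mathcal E$, so that only the coins are random. We bound $X$ in two ways.

**Bound through the labels.** Since $m>4\ell$, part (a) shows that a refresh at time $t'$ either has $\theta\ge q_{t'}$ or drops all nodes. It leaves a total stored size of at most $b_{t'}$. If the next refresh occurs at time $t$, the loop condition gives $b_t<b_{t'}/(1+3\eta)$. By (a), we also have $|W|/2\le|W|-4\ell\le b_t\le|W||\mathcal Y|$. Hence $X\le\log(2|\mathcal Y|)/\log(1+3\eta)$. Since $m\le4\ell/\eta$ and $|W|\ge N/3$, inequality (3) yields
$$\mathrm{err}\le\alpha/3+C_\varepsilon\,\beta\log|\mathcal Y|.\tag{4}$$

**Bound through the windows.** Consider a random drop at time $t$, in an epoch that began at time $t'$ with threshold $\theta$. Call the drop *regular* if $t'$ and $t$ share a window and $\theta\ge q_t$. Regularity is determined before the node is drawn.

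At most $J-1$ epochs contain a drop in a later window than their refresh. Any other epoch with an irregular drop has $\theta<q_t$ for some $t$ in the window of $t'$. The $m$ nodes removed by its refresh have true score at most $\theta$ at time $t'$. By (a) and (b), at most $4(1+\eta)\ell+\ell\le m/2$ of them lie outside $\Lambda$. No node is dropped twice, so there are at most $2|\Lambda|/m$ such epochs. If $G$ is the number of regular drops, then
$$mX\le G+m(J-1)+2|\Lambda|.\tag{5}$$

For each epoch, let $P$ consist of the $\ell$ nodes of $W\setminus\Lambda$ with the largest $n_{t'}(u,\theta)$, or all of them if there are fewer. At a regular drop, (b) gives, for every $x\ge1$,
$$\#\{u\in W\setminus(\Lambda\cup P):n_{t'}(u,\theta)\ge x\}\le(1+\eta)\,\#\{u\in W:n_t(u,\theta)\ge x\}.$$
Sum over $x$ and use $\theta\ge q_t$. The stored sets outside $\Lambda\cup P$ then have total size at most $(1+\eta)b_t$, while the overall total exceeds $(1+3\eta)b_t$. So the drop lands in $\Lambda\cup P$ with conditional probability at least $2\eta/(1+3\eta)\ge\eta$.

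Over the whole run, at most $|\Lambda|+\ell(X+1)$ drops land in $\Lambda$ or in the set $P$ of their epoch. Therefore
$$\mathbb EG\le\frac{|\Lambda|+\ell\,\mathbb E[X+1]}\eta\le\frac{|\Lambda|}\eta+\frac m3\,\mathbb E[X+1].$$
Together with (5), this gives $m\,\mathbb E[X+1]\le2mJ+3|\Lambda|/\eta$. Average over the split and the clocks, and substitute into (3):
$$\mathrm{err}\le\frac\alpha3+\frac{48\beta J}{\eta^2}+\frac{6\delta}{\eta^2}\le\frac{2\alpha}3+C_\varepsilon\,\beta\big(\sqrt{KL}+H_KL\big).\tag{6}$$
For $\beta\le c_\varepsilon\alpha/\Psi$, the smaller of (4) and (6) is at most $\alpha$. ∎

## C Related Works

**CP on graphs.** For CP in general, see Vovk et al. (2005). Zargarbashi et al. (2023) and Huang et al. (2023) established validity in the transductive setting. J. Clarkson (2023) calibrates on neighborhoods, and Davis et al. (2024) treat dynamic GNNs. Xu et al. (2026) obtain long-run coverage on inductive graphs by using label feedback after each query. The closest work is that of Zargarbashi & Bojchevski (2024). The setting, NodeEx CP and the observation that an adversarial time can break coverage are theirs. We are not aware of earlier sharp bounds on this loss, or of lower bounds for arbitrary methods in this setting.

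**Selection and time-uniform validity.** Hegazy et al. (2025) restore coverage after selection among conformal sets by requiring the selection to be stable. We leave the selection unrestricted. Scharfstein & Kuchibhotla (2026) and Hultberg et al. (2026) give guarantees that are uniform over the sample size. Jazbec et al. (2024) use approximate confidence sequences to build nested sets for one label across the exits of a network. These works do not involve the random arrival of a receptive field, which determines our rates.

**Techniques.** The count in B.1 is a form of backwards analysis (K. Clarkson & Shor, 1989; Seidel, 1993). Charging random removals to an unknown exceptional set follows the analysis of randomized vertex cover (Pitt, 1985). Bounding the number of updates by the number of multiplicative changes, as in (4), is a standard argument; compare the flip number of Ben-Eliezer et al. (2020). Secret sharing (Shamir, 1979) and the inequalities of Slud (1977) and Gavinsky et al. (2015) are used as stated above.
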